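# Waiting-Time Step Sizes for Matching Random Reshuffling without Control of the Sampling Order

Claude

*Autonomous unpublished manuscript*

## Abstract

On a strongly convex finite sum, stochastic gradient descent (SGD) has error of order $1/T^2$ after $T$ steps if the components are randomly reshuffled. With standard step sizes, the error is of order $1/T$ if they are drawn independently or along a Markov chain. Known ways of closing this gap either control the sampling order or feed stored gradients into the update. We show that step sizes are enough. Our method, WaitSGD, multiplies each step by the number of rounds since the sampled component was last seen, and does not need the sampling probabilities. Under uniform independent sampling, it attains the leading terms of the reshuffling rates for strongly convex, convex, and nonconvex objectives. Along a reversible Markov chain with mixing time $\tau$ and hitting time $H$, it improves the strongly convex rate from $\tau/T$ to $\tau H/T^2$, and the other two rates from $(\tau/T)^{1/2}$ to $(\tau H/T^2)^{1/3}$. In both convex settings we prove matching lower bounds for all step sizes in $[0,1/L]$, where $L$ is the smoothness constant, even if the steps are chosen in hindsight.

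## 1 Introduction

This paper studies the minimization of a finite sum by SGD:

$$F(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad x_{t+1}=x_t-\eta_t\nabla f_{i_t}(x_t). \tag{1}$$

Here $x\in\mathbb R^d$, $n\ge2$, and $f_i$ is the loss of a training example, a client, or a network node. The speed of (1) depends on how the indices $i_t$ are generated. For smooth, strongly convex objectives, independent sampling gives an error of order $1/T$. Random reshuffling (RR), which visits every component once per epoch, gives $n/T^2$ up to logarithms (Gürbüzbalaban et al., 2021; Mishchenko et al., 2020; Cha et al., 2023).

**Sampling That Cannot Be Controlled.** Reshuffling is often unavailable. Federated clients arrive at their own rates, and a model passed along the edges of a network follows a random walk. For Markovian indices, the best known SGD rates are of order $\tau/T$ in the strongly convex case and $\sqrt{\tau/T}$ otherwise (Duchi et al., 2012; Dorfman & Levy, 2022; Even, 2023). Variance-reduced methods are faster, but they replace the update direction in (1) with one built from stored vectors. To our knowledge, the following question has remained open.

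*Can SGD reach the rates of random reshuffling through its **step sizes alone**, when the sampling process is unknown and cannot be changed? If so, what is the best possible rate?*

**Our Contributions.**

1. We introduce WaitSGD, whose step size is proportional to the waiting time of the sampled component. It keeps one timestamp per component.
2. We bound its error in terms of one noise quantity $V$. The rate is $O(V/T^2)$ for strongly convex objectives and $O((V/T^2)^{1/3})$ for convex and nonconvex objectives.
3. At noise level $\sigma$, we prove $V=O(\sigma^2\sum_i(n\pi_i)^{-2})$ for independent sampling from any law $\pi$, and $V=O(\sigma^2\tau H)$ for Markov chains. Uniform $\pi$ gives the RR rates.
4. We prove lower bounds that match the convex and strongly convex leading terms up to constants. They match for every $\pi$ under independent sampling, and in the worst case over chains with given $\tau$ and $H$.

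**Related Work.** One line of work speeds up SGD by choosing the order. Besides RR, for which Liu (2026) gives recent guarantees with large steps, it includes gradient balancing (Lu et al., 2022) and cyclic client participation (Cho et al., 2023). Hu et al. (2022) showed that shuffling has zero asymptotic covariance. Hu et al. (2024) reduced this covariance on general graphs by making the walk self-repellent. We leave the sampling process unchanged.

A second line stores past gradients or surrogates. It includes SAG (Schmidt et al., 2017) and its relatives under Markovian or recurrent sampling (Even, 2023; Powell & Lyu, 2024; Zhu et al., 2026). Such methods can converge linearly, but they are not of the form (1).

The closest algorithm to ours is FedAU (Wang & Ji, 2024). It estimates each client's inverse participation probability by averaging participation intervals that are cut off at a fixed length, and has an $O(1/\sqrt T)$ nonconvex rate. We use the same cutoff intervals. However, we weight each step by the latest interval alone, which makes the sampling noise telescope. Elapsed-time multipliers also appear in the just-in-time implementation of SAG (Schmidt et al., 2017, Section 4.1).

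Our convex analysis compares the iterates with a moving point near the optimum, as in Mishchenko et al. (2020). Our hard instance uses asymmetric curvature to turn fluctuations into drift, as in the constant-step lower bounds of Rajput et al. (2020) and Cha et al. (2023).

## 2 SGD with History-Dependent Step Sizes

In round $t$, an external process reveals $i_t$. The algorithm chooses $\eta_t\ge0$ and performs the update (1). Its output $\hat x$ is a convex combination of the iterates. We write $F^*:=\inf F$.

**A Barrier for Predetermined Step Sizes.** The following standard example shows why the steps must react to the history; see also Nguyen et al. (2019). Let $f_i(x)=\frac\mu2(x-b_i)^2$, with half of the $b_i$ equal to $\sigma/\mu$ and half equal to $-\sigma/\mu$. Start at $x_1=D$ and sample uniformly and independently.

If the steps and output weights are fixed in advance, then $\hat x=c_0D+\sum_{t=1}^Tc_tb_{i_t}$ for deterministic coefficients that sum to one. Therefore

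$$\mathbb E[F(\hat x)-F^*]\ge\frac\mu2\Big(c_0^2D^2+\frac{(1-c_0)^2\sigma^2}{\mu^2T}\Big)\ge\frac18\min\Big\{\mu D^2,\frac{\sigma^2}{\mu T}\Big\}.$$

## 3 WaitSGD: Weighting by the Latest Waiting Time

**Intuition.** The component gradients at a minimizer sum to zero. Under RR they cancel in every epoch, so their partial sums stay bounded. Under independent sampling the partial sums grow like $\sqrt T$. We want weights that restore the cancellation.

**Technical Challenge.** Inverse-probability weights remove the bias of non-uniform sampling, but even exact ones leave the $\sqrt T$ fluctuations. The weights must compensate for the realized visits.

**Key Idea.** Let $(i_t)_{t\in\mathbb Z}$ be stationary. Define the *age* of component $i$ and the *waiting time* of round $t$ by

$$a_i(t):=\min\{s\ge1:i_{t-s}=i\},\qquad w_t:=a_{i_t}(t).$$

The waiting times of any one component add up to the elapsed time, apart from boundary terms. Indeed,

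$$a_i(t+1)=a_i(t)+1-w_t\mathbf 1\{i=i_t\}. \tag{2}$$

For vectors $g=(g_1,\dots,g_n)$ with $\sum_ig_i=0$, this gives

$$\frac{w_t}{n}\,g_{i_t}=R_t(g)-R_{t+1}(g),\qquad R_t(g):=\frac1n\sum_{i=1}^n\big(a_i(t)-\mathbb E a_i(t)\big)g_i. \tag{3}$$

The weighted noise is thus the increment of a stationary process, and its partial sums do not grow in mean square.

**Online Algorithm.** We cap the waiting time at $K$ to keep every step stable.

> **Algorithm 1: WaitSGD**
>
> **Input:** $x_1$, cutoff $K$, base steps $\gamma_1,\dots,\gamma_T$.
>
> 1. Set $s_i\leftarrow-\infty$ for all $i$.
> 2. For $t=1-K,\dots,0$: observe $i_t$ and set $s_{i_t}\leftarrow t$.
> 3. For $t=1,\dots,T$:
>    - observe $i_t$ and set $\eta_t\leftarrow\gamma_t\min\{t-s_{i_t},K\}/n$;
>    - set $x_{t+1}\leftarrow x_t-\eta_t\nabla f_{i_t}(x_t)$ and $s_{i_t}\leftarrow t$.

On a network, each node can hold its own timestamp.

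## 4 Convergence Analysis

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** The indices form a stationary irreducible Markov chain with stationary law $\pi$. Let $Q$ be the kernel of its time reversal. There are positive integers $\tau\le H$ such that

$$\max_{i,j}\|Q^\tau(i,\cdot)-Q^\tau(j,\cdot)\|_{\rm TV}\le\tfrac12$$

and all expected hitting times of $Q$ are at most $H$.

For a reversible chain, $Q$ is the chain's own kernel. Independent sampling is the case $\tau=1$, $H=\lceil1/\min_i\pi_i\rceil$. We define the *noise term* by

$$\mathcal V(g):=\mathbb E\Big[\Big(1+\frac{w_t}n\Big)\|R_t(g)\|^2\Big],$$

and write $g_i(x):=\nabla f_i(x)-\nabla F(x)$.

**Assumption 3.** One of the following holds for some $V>0$.

- **Option 1: Convex.** Each $f_i$ is convex, $F$ has a minimizer $x^*$ with $\|x_1-x^*\|\le D$, and $\mathcal V(g(x^*))\le V$.
- **Option 2: Nonconvex.** We have $F(x_1)-F^*\le\Delta$ and $\mathcal V(g(x))\le V$ for all $x$.

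Fix $\delta\in(0,1)$ and set $K:=2H\lceil\log_2(n(T+1)/\delta)\rceil$. Let $\mathcal E$ be the event that every $K$ consecutive rounds in $\{1-K,\dots,T\}$ contain all $n$ indices. Write $\mathbb E_{\mathcal E}[X]:=\mathbb E[X\mathbf 1_{\mathcal E}]$.

A *stage* consists of $\ell\ge2K$ consecutive rounds with a common base step. Its *average* is the mean of its first $\ell-K+1$ iterates. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

**Main Results.** We first bound the error in terms of $V$. All proofs are in Appendix B.

**Theorem 1 (Convergence in terms of the noise).** *Under Assumptions 1 and 2, $\Pr(\mathcal E)\ge1-\delta$, and the following hold.*

*(a) Assume Option 1 and $T\ge\max\{2K,\sqrt V/(LD)\}$. Run one stage with $\gamma=\min\{\frac1{2LK},(\frac{D^2}{LVT})^{1/3}\}$. Its average $\hat x$ satisfies*

$$\mathbb E_{\mathcal E}[F(\hat x)-F^*]=O\bigg(\frac{LD^2K}{T}+\Big(\frac{LVD^4}{T^2}\Big)^{1/3}\bigg).$$

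*(b) Assume Option 1 with $F$ being $\mu$-strongly convex. Let $\kappa:=L/\mu$, $m:=\lceil1024\kappa K\rceil$ and $T\ge2m$. Run $\lfloor T/(2m)\rfloor$ stages of length $m$, followed by as many stages of lengths $m,2m,4m,\dots$ as fit in $T/2$ rounds. Use $\gamma=512/(\mu\ell)$ in a stage of length $\ell$, and zero in any remaining rounds. The average $\hat x$ of the last stage satisfies*

$$\mathbb E_{\mathcal E}[F(\hat x)-F^*]=O\Big(\mu D^2e^{-cT/(\kappa K)}+\frac{LV}{\mu^2T^2}\Big).$$

*The same bound holds for $\mu\,\mathbb E_{\mathcal E}\|x_{T+1}-x^*\|^2$.*

*(c) Assume Option 2 and $T\ge\max\{2K,\sqrt{V/(L\Delta)}\}$. Let $m:=\max\{2K,\lceil(VT/(L\Delta))^{1/3}\rceil\}$, $\gamma_t=1/(24Lm)$ and $B:=\lfloor T/m\rfloor$. Then*

$$\frac1B\sum_{b=0}^{B-1}\mathbb E_{\mathcal E}\|\nabla F(x_{bm+1})\|^2=O\bigg(\frac{L\Delta K}{T}+\Big(\frac{L^2\Delta^2V}{T^2}\Big)^{1/3}\bigg).$$

It remains to bound the noise term. Ages can be of order $H$, so the triangle inequality would give a bound of order $H^2$. The next theorem captures the cancellation between components.

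**Theorem 2 (Bounding the noise term).** *Let $\sum_ig_i=0$.*

*(a) Under independent sampling, $\mathcal V(g)\le6\sum_i\|g_i\|^2/(n\pi_i)^2$.*

*(b) Under Assumption 2, $\mathcal V(g)\le C\tau H\max_i\|g_i\|^2/(n\pi_i)^2$.*

Substituting into Theorem 1 gives the following.

**Corollary 3 (Convergence of WaitSGD).** *Theorem 1 holds with the values of $V$ below. The gradient condition is needed only at $x^*$ under Option 1, and at every $x$ under Option 2.*

| Sampling | Gradient condition | $V$ |
|---|---|---|
| Independent, uniform | $\frac1n\sum_i\lVert g_i(x)\rVert^2\le\sigma^2$ | $6n\sigma^2$ |
| Independent, law $\pi$ | $\lVert g_i(x)\rVert\le\sigma$ | $6\sigma^2\sum_i(n\pi_i)^{-2}$ |
| Markov | $\lVert g_i(x)\rVert\le n\pi_i\sigma$ | $C\sigma^2\tau H$ |

In particular, sampling with replacement attains the RR leading term $Ln\sigma^2/(\mu^2T^2)$, with no logarithmic factor. A lazy walk on a regular expander has $\tau=O(\log n)$ and $H=O(n)$, so it comes within a factor $O(\log n)$ of this term. The strongly convex schedule needs no information about the chain other than the upper bound $H$.

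## 5 Lower Bounds

The next result holds for each index sequence and each step-size sequence separately. It therefore covers steps chosen with knowledge of the functions and of all future indices.

**Theorem 4 (A limit for step-size rules).** *Let $n\ge2$, $\kappa=L/\mu\ge16$ and $\sigma,D>0$. There are $L$-smooth, $\mu$-strongly convex functions $f_1,\dots,f_n$ on $\mathbb R^{n+1}$ with $\|\nabla f_i(x^*)\|\le\sigma$, and a point $x_1$ with $\|x_1-x^*\|=D$, such that the following holds. For all indices $i_1,\dots,i_T$, all steps $\eta_t\in[0,\frac1{16\mu}]$, and every convex combination $\hat x$ of the iterates,*

$$F(\hat x)-F^*\ge c\min\bigg\{\mu D^2,\ \frac{L\sigma^2}{\mu^2n^2}\sum_{i=1}^n\frac1{(N_i+\kappa)^2}\bigg\},$$

*where $N_i$ is the number of maximal runs of index $i$ in the sequence.*

**Corollary 5 (Optimality of WaitSGD).** *Consider either of two settings:*

- *independent sampling from any positive law $\pi$, with $H:=\lceil1/\min_i\pi_i\rceil$ and $V_0:=\sigma^2\sum_i(n\pi_i)^{-2}$;*
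- *any integers $\tau\ge1$ and $H\ge2\tau$, a suitable reversible chain with uniform $\pi$ satisfying Assumption 2, and $V_0:=\sigma^2\tau H$.*

*In each setting there are instances with $\|\nabla f_i(x^*)\|\le\sigma$ on which the following bounds hold with probability at least $1/2$, for all steps in $[0,1/L]$.*

*(a) Strongly convex case. If $\kappa\ge16$ and $T\ge\kappa H$, then*

$$F(\hat x)-F^*\ge c\min\{\mu D^2,\ LV_0/(\mu^2T^2)\}.$$

*(b) Convex case. If $T\ge\max\{64\sqrt{V_0}/(LD),\,L^2D^2H^3/V_0\}$, then*

$$F(\hat x)-F^*\ge c\,(LV_0D^4/T^2)^{1/3}.$$

With $\delta=1/8$, Markov's inequality turns Theorem 1 into bounds that hold with probability $3/4$. Hence, for large $T$, the smallest worst-case errors that steps in $[0,1/L]$ can guarantee with this probability are

$$\Theta\Big(\frac{LV_0}{\mu^2T^2}\Big)\quad\text{and}\quad\Theta\bigg(\Big(\frac{LV_0D^4}{T^2}\Big)^{1/3}\bigg).$$

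## 6 Conclusion

SGD does not need control of the sampling order to attain the reshuffling rates. Weighting each step by the latest waiting time suffices under independent sampling and extends to Markov chains. The resulting leading terms are optimal in the convex and strongly convex settings of Corollary 5.

We have not proved a nonconvex lower bound or optimality for each individual chain. Theorem 4 does not cover negative steps or steps above $1/(16\mu)$, and we do not claim that the lower-order terms are optimal.

# Appendix

## A Additional Discussion

### A.1 Comparison with Existing Bounds

The table shows how the leading terms depend on $T,n,\tau,H$. Logarithms are omitted from earlier results.

| Method and sampling | Strongly convex | Convex and nonconvex |
|---|---|---|
| SGD, uniform independent | $1/T$ | $(1/T)^{1/2}$ |
| SGD, reshuffled | $n/T^2$ | $(n/T^2)^{1/3}$ |
| **WaitSGD, uniform independent** | $n/T^2$ | $(n/T^2)^{1/3}$ |
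| SGD, Markov | $\tau/T$ | $(\tau/T)^{1/2}$ |
| **WaitSGD, Markov** | $\tau H/T^2$ | $(\tau H/T^2)^{1/3}$ |

In the strongly convex case, the improvement begins when $T$ exceeds $\kappa H$ by logarithmic factors.

There is no conflict with oracle lower bounds of order $\tau/T$, such as that of Beznosikov et al. (2023). Those concern an expected objective accessed through noisy gradients. In (1), the weights $1/n$ are known and the index is observed.

### A.2 Unconditional Expectations

In Theorem 1(a) and (b), the cutoff ensures $\eta_t\le1/(2L)$ on every sample path. The map $x\mapsto x-\eta_t\nabla f_i(x)$ is then nonexpansive. With $G:=\max_i\|\nabla f_i(x^*)\|$, it follows that $\|x_t-x^*\|\le D+TG/(2L)$.

The complement of $\mathcal E$ therefore adds at most $\delta(LD^2+T^2G^2/L)$ to the expected error. Taking $\delta=T^{-5}$ makes this a lower-order term and keeps $K=O(H\log(nT))$.

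## B Proofs

### B.1 Preliminaries

From any state, the reversed chain avoids a given index for $2H$ rounds with probability at most $1/2$, by Markov's inequality. It thus avoids that index for $K$ rounds with probability at most $2^{-K/(2H)}$. A union bound over $n$ indices and $T+1$ windows gives $\Pr(\mathcal E)\ge1-\delta$.

On $\mathcal E$ we have $a_i(t)\le K$ for $1\le t\le T+1$, so $\eta_t=\gamma_tw_t/n$. Summing (2) over $i$ and over $\ell$ consecutive rounds with base step $\gamma$ gives

$$\gamma(\ell-K)\le\sum_t\eta_t\le\gamma(\ell+K). \tag{4}$$

A nonnegative $L$-smooth function $\phi$ satisfies

$$\|\nabla\phi(x)\|^2\le2L\phi(x),\qquad\phi(y)\le2\phi(x)+L\|y-x\|^2. \tag{5}$$

The second inequality follows from the first, the descent lemma, and Young's inequality.

We use two standard facts about finite irreducible chains (Aldous & Fill, 2002, Chapter 2).

- The largest total variation distance between two rows of $Q^s$ is submultiplicative in $s$. Under Assumption 2 it is at most $2^{-\lfloor s/\tau\rfloor}$.
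- Suppose the chain starts at $x$ and is again at $x$ at a stopping time $S\ge1$ of finite mean. Then the expected number of visits to $y$ at times $0,\dots,S-1$ is $\pi_y\mathbb E_xS$. In particular, the mean return time to $x$ is $1/\pi_x$.

### B.2 Descent Lemma for One Stage

**Lemma 6.** *Assume Option 1. Consider a stage of length $\ell\ge2K$ with $\gamma\le1/(2LK)$ and average $\hat x$. Let $e$ and $e'$ be the values of $\mathbb E_{\mathcal E}\|x-x^*\|^2$ at its beginning and end. Then*

$$\mathbb E_{\mathcal E}[F(\hat x)-F^*]\le\frac{32e}{\gamma\ell}+\frac{32\gamma V}{\ell}+25L\gamma^2V. \tag{6}$$

*If $F$ is $\mu$-strongly convex and $\mu\gamma\ell=512$, then also*

$$e'\le e/8+1075\,\kappa\gamma^2V. \tag{7}$$

*Proof.* Number the rounds of the stage $1,\dots,\ell$ and work on $\mathcal E$. Put $g_i:=\nabla f_i(x^*)$, $R_t:=R_t(g)$, and

$$\phi_i(x):=f_i(x)-f_i(x^*)-\langle g_i,x-x^*\rangle .$$

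The $\phi_i$ are convex, nonnegative and $L$-smooth, and their mean is $F-F^*$.

Let $z_t:=x_t-\gamma R_t$. By (3), $z_{t+1}=z_t-\eta_t\nabla\phi_{i_t}(x_t)$. Convexity and smoothness give

$$\langle\nabla\phi_{i_t}(x_t),z_t-x^*\rangle\ge\phi_{i_t}(x_t)-\phi_{i_t}(x^*+\gamma R_t)\ge\phi_{i_t}(x_t)-\tfrac12L\gamma^2\|R_t\|^2 .$$

Using (5) and $\eta_t\le1/(2L)$, we obtain

$$\|z_{t+1}-x^*\|^2\le\|z_t-x^*\|^2-\eta_t\phi_{i_t}(x_t)+L\gamma^2\eta_t\|R_t\|^2. \tag{8}$$

Define $\Phi:=\sum_t\eta_t\phi_{i_t}(x_t)$ and $\Xi:=L\gamma^2\sum_t\eta_t\|R_t\|^2$. Summing (8) gives $\Phi\le\|z_1-x^*\|^2+\Xi$.

We next pass from the sampled components to $F$. Let $S:=\ell-K+1\ge\ell/2$. For $s\le S$ and an index $i$, let $t=t(i,s)$ be the first round $t\ge s$ with $i_t=i$. On $\mathcal E$, $t\le s+K-1$.

By (4), the steps in rounds $s,\dots,s+K-1$ sum to at most $1/L$. Cauchy–Schwarz and (5) then give

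$$\|z_s-z_t\|^2\le2\sum_{q=s}^{s+K-1}\eta_q\phi_{i_q}(x_q).$$

Applying (5) again,

$$\phi_i(z_s)\le2\phi_i(x_t)+2L\gamma^2\|R_t\|^2+4L\sum_{q=s}^{s+K-1}\eta_q\phi_{i_q}(x_q).$$

Multiply by $\gamma/n$ and sum over $i$ and $s$. Each round $t$ equals $t(i,s)$ for at most $w_t$ pairs, and each round $q$ lies in at most $K$ windows. Thus

$$\gamma\sum_{s=1}^S(F(z_s)-F^*)\le2\Phi+2\Xi+4L\gamma K\Phi\le4\|z_1-x^*\|^2+6\Xi. \tag{9}$$

By the definition of $V$,

$$\mathbb E_{\mathcal E}\Xi\le L\gamma^3\ell V,\qquad\mathbb E_{\mathcal E}\|z_1-x^*\|^2\le2e+2\gamma^2V.$$

Also, (5) gives $F(x_s)-F^*\le2(F(z_s)-F^*)+L\gamma^2\|R_s\|^2$. Combining these bounds with (9) and Jensen's inequality proves (6).

For (7), inequality (8) gives $\|z_{\ell+1}-x^*\|^2\le\|z_s-x^*\|^2+\Xi$ for each $s\le S$. Averaging over $s$ and using strong convexity and (9),

$$\|z_{\ell+1}-x^*\|^2\le\frac4{\mu\gamma\ell}\big(4\|z_1-x^*\|^2+6\Xi\big)+\Xi=\frac{\|z_1-x^*\|^2}{32}+\frac{67}{64}\Xi .$$

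Since $e'\le2\mathbb E_{\mathcal E}\|z_{\ell+1}-x^*\|^2+2\gamma^2V$ and $L\gamma\ell=512\kappa$, (7) follows. ∎

### B.3 Proof of Theorem 1

*Part (a).* The condition on $T$ implies $\gamma LT\ge1$, so $\gamma V/T\le L\gamma^2V$. Substitute the stated $\gamma$ into (6).

*Part (b).* Every stage satisfies the conditions of Lemma 6. By (7), a stage of length $\ell$ has $e'\le e/8+\epsilon_\ell$, where $\epsilon_\ell:=C\kappa V/(\mu\ell)^2$.

After the first $J:=\lfloor T/(2m)\rfloor\ge T/(4m)$ stages, we have $e\le8^{-J}D^2+8\epsilon_m$. Since $2\epsilon_\ell=8\epsilon_{2\ell}$, induction gives $e\le8^{-J}D^2+8\epsilon_\ell$ at the beginning of each later stage of length $\ell$. The last stage has $\ell>T/8$. Applying (6) and (7) to it proves both claims.

*Part (c).* Put $y_b:=x_{bm+1}$, $y_{-1}:=y_0$, and $v_b:=y_{b+1}-y_b$. Block $b$ consists of rounds $bm+1,\dots,(b+1)m$. In this block we use $g:=g(y_{b-1})$ and $R_t:=R_t(g)$.

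We first claim that, for $bm+1\le t\le(b+1)m+1$,

$$\mathbb E_{\mathcal E}\big[(1+w_t/n)\|R_t\|^2\big]\le2V. \tag{10}$$

To see this, replace $\mathbf 1_{\mathcal E}$ by the larger indicator $\mathbf 1\{\max_ia_i(t)\le K\}$. The integrand then depends only on $g$ and $i_{t-K},\dots,i_t$. The vectors $g$ are determined by the indices up to round $(b-1)m\le t-2K$.

Let $P$ be the forward kernel. For $k\ge K$,

$$\frac{P^k(i,j)}{\pi_j}=\frac{Q^k(j,i)}{\pi_i}\le1+2^{-\lfloor K/\tau\rfloor}(H+1)\le2,$$

where we used $1/\pi_i\le H+1$ and $\tau\le H\le T$. Given the indices up to round $(b-1)m$, the law of $(i_{t-K},\dots,i_t)$ is therefore at most twice its stationary law. This proves (10).

Now work on $\mathcal E$. By (4), the sum $M$ of the steps in the block lies in $[\frac1{48L},\frac1{16L}]$. By smoothness,

$$\nabla f_{i_t}(x_t)=g_{i_t}+\nabla F(y_b)+\varepsilon_t,\qquad\|\varepsilon_t\|\le L\|x_t-y_b\|+2L\|v_{b-1}\|.$$

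Let $\rho_t:=\gamma(R_t-R_{bm+1})$. With all sums restricted to the block, (3) gives

$$x_t-y_b=\rho_t-\sum_{s<t}\eta_s\nabla F(y_b)-\sum_{s<t}\eta_s\varepsilon_s .$$

Set $\Lambda:=\sum_t\eta_t\|\varepsilon_t\|$, $\bar\rho:=\frac1M\sum_t\eta_t\|\rho_t\|$ and $\rho':=\|\rho_{(b+1)m+1}\|$. The last two displays imply

$$\Lambda\le LM\big(\bar\rho+M\|\nabla F(y_b)\|+\Lambda+2\|v_{b-1}\|\big).$$

Since $LM\le1/16$, we get $\Lambda\le\frac1{15}(\bar\rho+M\|\nabla F(y_b)\|+2\|v_{b-1}\|)$. Hence

$$\|v_b+M\nabla F(y_b)\|^2\le(\rho'+\Lambda)^2\le4\rho'^2+\tfrac4{225}\big(\bar\rho^2+M^2\|\nabla F(y_b)\|^2+4\|v_{b-1}\|^2\big).$$

The descent lemma and the range of $M$ now yield

$$\begin{aligned}F(y_{b+1})-F(y_b)&\le\frac{\|v_b+M\nabla F(y_b)\|^2-M^2\|\nabla F(y_b)\|^2-(1-LM)\|v_b\|^2}{2M}\\&\le-\frac{\|\nabla F(y_b)\|^2}{192L}-7L\|v_b\|^2+2L\|v_{b-1}\|^2+96L(\rho'^2+\bar\rho^2).\end{aligned}$$

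By (10), Jensen's inequality and $M\ge\gamma m/2$, we have $\mathbb E_{\mathcal E}\rho'^2\le8\gamma^2V$ and $\mathbb E_{\mathcal E}\bar\rho^2\le12\gamma^2V$. Summing over $b$ and using $v_{-1}=0$ gives

$$\frac1B\sum_{b<B}\mathbb E_{\mathcal E}\|\nabla F(y_b)\|^2=O\Big(\frac{L\Delta}{B}+\frac V{m^2}\Big).$$

The condition on $T$ ensures $m\le T$, so $B\ge T/(2m)$. Substituting $m$ completes the proof. ∎

### B.4 Proof of Theorem 2

Fix $t$ and let $Y_s:=i_{t-s}$ for $s\ge0$. This is a stationary chain with kernel $Q$. We drop $t$ from the notation, so that $a_i=\min\{s\ge1:Y_s=i\}$ and $w=a_{Y_0}$.

*Part (a).* Let $\xi_1,\xi_2,\dots$ be unit exponentials, independent of each other and of $Y$. Put $E_i:=\xi_1+\dots+\xi_{a_i}$. By Poisson thinning, the $E_i$ are independent exponentials with rates $\pi_i$. Also $\mathbb E[E_i\mid Y]=a_i$. Therefore

$$R=\mathbb E\Big[\sum_i\zeta_iq_i\,\Big|\,Y\Big],\qquad\zeta_i:=\pi_iE_i-1,\quad q_i:=\frac{g_i}{n\pi_i}.$$

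The $\zeta_i$ have mean $0$, variance $1$ and fourth moment $9$. With $v:=\sum_i\|q_i\|^2$, Jensen's inequality gives $\mathbb E\|R\|^2\le v$ and

$$\mathbb E\|R\|^4\le9\sum_i\|q_i\|^4+\sum_{i\ne j}\big(\|q_i\|^2\|q_j\|^2+2\langle q_i,q_j\rangle^2\big)\le9v^2.$$

The index $Y_0$ is independent of the ages, and $\mathbb Ea_j^2\le2/\pi_j^2$. By Cauchy–Schwarz,

$$\frac1n\mathbb E[w\|R\|^2]=\frac1n\sum_j\pi_j\mathbb E[a_j\|R\|^2]\le3\sqrt2\,v.$$

Thus $\mathcal V(g)\le(1+3\sqrt2)v\le6v$.

*Part (b).* By scaling, assume that $c_i:=g_i/n$ satisfies $\|c_i\|\le\pi_i$. In this part, $x$ and $y$ denote states of the chain. Define

$$\theta_i:=\min\{s\ge0:Y_s=i\},\quad h(x,i):=\mathbb E_x\theta_i,\quad H_i:=\max_xh(x,i),\quad\nu_i:=\sum_{s=0}^{\tau-1}Q^s(i,i).$$

**Step 1: Hitting-time estimates.** First-step analysis and the mean return time formula give $(I-Q)h(\cdot,i)=1-\mathbf 1_{\{i\}}/\pi_i$. Iterating,

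$$h(x,i)-\mathbb E_xh(Y_k,i)=k-\frac1{\pi_i}\sum_{s<k}Q^s(x,i). \tag{11}$$

Subtract (11) for two starting states and let $k\to\infty$. This yields

$$\sum_i\pi_i|h(x,i)-h(y,i)|\le\sum_{s\ge0}\|Q^s(x,\cdot)-Q^s(y,\cdot)\|_1\le4\tau. \tag{12}$$

Taking $k=\tau$ in (11) gives $\mathbb E_ih(Y_\tau,i)=\nu_i/\pi_i-\tau$. By Assumption 2,

$$h(x,i)\le\tau+\mathbb E_xh(Y_\tau,i)\le\nu_i/\pi_i+H_i/2.$$

These two relations imply

$$\pi_iH_i\le2\nu_i,\qquad\sum_i\nu_i\le\tau+H\le2H. \tag{13}$$

Let $\mathcal B$ be the set of states visited during $\ell$ consecutive times. From any starting law,

$$\mathbb E\sum_{i\in\mathcal B}\nu_i\le\ell+\tau. \tag{14}$$

Indeed, $\nu_i$ is the expected number of visits to $i$ in the $\tau$ times beginning with its first visit in the window. Over all $i$, these visits occupy distinct times in an interval of length at most $\ell+\tau$.

Finally, for $x\ne i$, apply the occupation formula of B.1 to the first return to $x$ after $\theta_i$. This gives

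$$\sum_{s\ge0}\Pr\nolimits_x(Y_s=y,\ \theta_i>s)\le2H\pi_y, \tag{15}$$

which is trivial for $x=i$.

**Step 2: Moments of weighted hitting times.** Take any start $x$ and any vectors with $\|c_i\|\le\pi_i$, not necessarily summing to zero. We claim that $X:=\sum_ic_i(\theta_i-h(x,i))$ satisfies

$$\mathbb E_x\|X\|^2\le243\,\tau H,\qquad\mathbb E_x\|X\|^4\le C(\tau H)^2. \tag{16}$$

The Doob martingale of $\sum_ic_i\theta_i$ is

$$M_s=\sum_ic_i\big(\theta_i\wedge s+\mathbf 1\{\theta_i>s\}h(Y_s,i)\big).$$

For $s<s'\le s+\tau$, its increment $M_{s'}-M_s$ equals

$$\underbrace{\sum_ic_i(\theta_i\wedge s'-\theta_i\wedge s)}_{\rm I}+\underbrace{\sum_{\theta_i>s}c_i\big(h(Y_{s'},i)-h(Y_s,i)\big)}_{\rm II}-\underbrace{\sum_{s<\theta_i\le s'}c_ih(Y_{s'},i)}_{\rm III}.$$

Cut time at $0,r,r+\tau,r+2\tau,\dots$, where $r$ is independent and uniform on $\{1,\dots,\tau\}$. By orthogonality, $\mathbb E_x\|X\|^2$ is the expected sum of the squared block increments. We bound the three terms in turn.

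- **Term I.** Each block contributes norm at most $\tau$, and these norms sum to at most $\sum_i\pi_i\theta_i$. The expected sum of squares is at most $\tau H$.

- **Term II.** Each block contributes norm at most $4\tau$, by (12). Every $s\ge1$ begins a block with probability $1/\tau$. By (15) and (12), the expected sum of norms after the first block is at most
$$\frac{2H}\tau\sum_y\pi_y\,\mathbb E_y\sum_i\pi_i|h(Y_\tau,i)-h(y,i)|\le8H.$$
The expected sum of squares is at most $16\tau^2+32\tau H\le48\tau H$.

- **Term III.** By (13), its norm is at most $2\sum_{s<\theta_i\le s'}\nu_i$. The sum of squares is therefore at most
$$8\sum_i\nu_i\sum_{j:\,\theta_i\le\theta_j<\theta_i+\tau}\nu_j.$$
By the strong Markov property and (14), the inner sum has mean at most $2\tau$. By (13), the expected total is at most $32\tau H$.

Thus $\mathbb E_x\|X\|^2\le3(1+48+32)\tau H=243\,\tau H$.

For the fourth moment, note that $M_{s+1}-M_s$ is the conditionally centered version of $\sum_{\theta_i>s}c_ih(Y_{s+1},i)$. By (12), its norm is at most $4\tau$.

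After any stopping time, the remaining increments form a martingale of the same kind, with the coefficients of visited states set to zero. By Doob's inequality, it ever moves farther than $\lambda:=\sqrt{486\,\tau H}$ with conditional probability at most $1/2$. Restarting after each such move gives

$$\Pr\nolimits_x\big(\|X\|>k(\lambda+4\tau)\big)\le2^{-k},\qquad k=1,2,\dots$$

Since $\tau\le H$, this proves (16).

**Step 3: Weighting by the waiting time.** Let $\mathcal F$ be the $\sigma$-field of $Y_0,\dots,Y_\tau$, and let $\theta_i'$ be the hitting time of $i$ for $(Y_{\tau+s})_{s\ge0}$. Put $\bar h_i:=\sum_y\pi_yh(y,i)=\mathbb Ea_i-1$. Since $a_i=a_i\wedge\tau+\mathbf 1\{a_i>\tau\}\theta_i'$,

$$R=\sum_ic_i(a_i\wedge\tau-1)+\sum_ic_i\big(h(Y_\tau,i)-\bar h_i\big)-\sum_{a_i\le\tau}c_ih(Y_\tau,i)+\sum_{a_i>\tau}c_i\big(\theta_i'-h(Y_\tau,i)\big).$$

The first three sums have norms at most $\tau$, $4\tau$, and $Z:=\sum_{a_i\le\tau}\pi_iH_i\le H$. The fourth satisfies (16) conditionally on $\mathcal F$. Hence

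$$\mathbb E[\|R\|^4\mid\mathcal F]^{1/2}\le CH(\tau+Z). \tag{17}$$

By (13) and (14), $\mathbb EZ\le4\tau$. Therefore $\mathbb E\|R\|^2=O(\tau H)$.

We have $\frac1n\mathbb E[w\|R\|^2]=\frac1n\sum_j\pi_j\mathbb E_j[a_j\|R\|^2]$, so it suffices to bound each $\pi_j\mathbb E_j[a_j\|R\|^2]$. From any state, $\mathbb E\theta_j^2\le2\sum_{s\ge0}\mathbb E(\theta_j-s)_+\le2H_j^2$. With (13), this gives

$$\pi_j\mathbb E[a_j^2\mid\mathcal F]^{1/2}\le W:=\pi_j(a_j\wedge\tau)+3\nu_j\mathbf 1\{a_j>\tau\}.$$

Conditional Cauchy–Schwarz and (17) then yield

$$\pi_j\mathbb E_j[a_j\|R\|^2]\le CH\,\mathbb E_j[W(\tau+Z)].$$

To bound the last expectation, start the chain from an arbitrary law $\omega$. Decompose according to its last visit to $j$ among times $0,\dots,\tau-1$. The $\tau$ times following that visit all lie in $[0,2\tau)$. The Markov property, (13) and (14) imply

$$\sum_{s=0}^{\tau-1}\Pr\nolimits_\omega(Y_{\tau-1-s}=j)\,\mathbb E_j\big[\mathbf 1\{a_j>s\}(\tau+Z)\big]\le\tau+6\tau.$$

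Taking $\omega=\pi$ gives $\pi_j\mathbb E_j[(a_j\wedge\tau)(\tau+Z)]\le7\tau$. Taking $\omega$ to be the point mass at $j$ gives $\nu_j\mathbb E_j[\mathbf 1\{a_j>\tau\}(\tau+Z)]\le7\tau$. Thus $\mathbb E_j[W(\tau+Z)]\le28\tau$, and $\mathcal V(g)=O(\tau H)$. ∎

### B.5 Proof of Theorem 4

**The Instance.** Write $x=(u,y)\in\mathbb R^n\times\mathbb R$. Let $g_i:=\sigma(e_i-\frac1n\mathbf 1)$, where $e_i$ is the $i$-th basis vector. These vectors sum to zero and have a common norm $\sigma_0\le\sigma$. Each of their entries has magnitude at least $\sigma/n$.

Let $\alpha:=\sqrt{L-2\mu}$, $\beta:=\sqrt\mu$ and $\mathcal K:=\{(u,y):\alpha\|u\|\le\beta y\}$. Define

$$F(x):=\frac\mu2\|x\|^2+\frac{L-\mu}2\operatorname{dist}(x,\mathcal K)^2,\qquad f_i(x):=F(x)+\langle g_i,u\rangle,\qquad x_1:=(0,D).$$

Half the squared distance to a closed convex set is convex and $1$-smooth. So the $f_i$ have the required properties, and $x^*=0$.

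For $y\ge0$, the second term of $F$ equals $\frac12(\alpha\|u\|-\beta y)_+^2$. Whenever $y_s\ge0$, the update therefore satisfies

$$u_{s+1}=(1-\eta_s\lambda_s)u_s-\eta_sg_{i_s},\qquad y_{s+1}\ge(1-2\mu\eta_s)y_s+\alpha\beta\eta_s\|u_s\| \tag{18}$$

for some $\lambda_s\in[0,L]$. By induction, $y_s>0$ for all $s$. Since $F(x)\ge\mu y^2/2$, it suffices to bound every $y_t$ from below.

**Choosing a Window.** Fix $t\le T+1$. Call the sum of the steps in a set of rounds its *mass*. If the rounds before $t$ have mass at most $\frac1{4\mu}$, then (18) gives $y_t\ge D/2$.

Otherwise, working backward from round $t-1$, choose adjacent blocks $I_2$ and then $I_1$, each of mass in $[\frac1{16\mu},\frac1{8\mu}]$. By (18),

$$y_t\ge\tfrac12\alpha\beta\Lambda,\qquad\Lambda:=\sum_{s\in I_1\cup I_2}\eta_s\|u_s\|. \tag{19}$$

Some $t'\in I_2$ has $\|u_{t'}\|\le16\mu\Lambda$. Let $I$ consist of the rounds from the beginning of $I_1$ through $t'-1$. Its mass $M$ lies in $[\frac1{16\mu},\frac1{4\mu}]$.

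**Step 1: Large steps force large fluctuations.** Put $\tilde\eta_s:=\min\{\eta_s,1/L\}$ and $\rho:=\sigma_0/L$. Let $\psi(u)$ equal $\|u\|^2/2$ if $\|u\|\le\rho$, and $\rho\|u\|-\rho^2/2$ otherwise. We claim that

$$\psi(u_{s+1})-\psi(u_s)\ge\tfrac14\sigma_0^2\eta_s\tilde\eta_s-3\sigma_0\eta_s\|u_s\|. \tag{20}$$

Suppose first that $\|u_s\|\ge\sigma_0\tilde\eta_s/4$. By convexity, the left side is at least

$$-\min\{\|u_s\|,\rho\}\,\eta_s(\sigma_0+L\|u_s\|)\ge-2\sigma_0\eta_s\|u_s\|,$$

which implies (20).

Otherwise $\eta_s>0$ and $|1-\eta_s\lambda_s|\le\eta_s/\tilde\eta_s$, so $\|u_{s+1}\|\ge\frac34\sigma_0\eta_s$. Since $\psi(u)\ge\frac12\|u\|\min\{\|u\|,\rho\}$, we get $\psi(u_{s+1})\ge\frac9{32}\sigma_0^2\eta_s\tilde\eta_s$. Also $\psi(u_s)\le\frac1{32}\sigma_0^2\eta_s\tilde\eta_s$, and (20) follows again.

Sum (20) over $I$. Since $\kappa\ge16$, we have $\psi(u_{t'})\le\rho\|u_{t'}\|\le\sigma_0\Lambda$. Therefore

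$$\sigma_0\sum_{s\in I}\eta_s\tilde\eta_s\le16\Lambda. \tag{21}$$

**Step 2: Few visits force large fluctuations.** Lay out the rounds of $I$ on $[0,M]$, giving round $s$ an interval of length $\eta_s$. Fix a coordinate $i$, and let $U$ linearly interpolate the values $(u_s)_i$.

On the interval of round $s$, set $\bar U:=(u_s)_i$, $p:=-(g_{i_s})_i$, $\lambda:=\lambda_s$ and $\tilde\eta:=\tilde\eta_s$. Then $U'=p-\lambda\bar U$, and

$$\min\{|U|,|p|/L\}\le|\bar U|+|p|\tilde\eta. \tag{22}$$

This is immediate if $\eta_s>1/L$. Otherwise it follows from $U=(1-r\lambda)\bar U+rp$ with $0\le r\le\eta_s$.

The function $p$ changes value at most $2N_i$ times. Cut $[0,M]$ at these changes and at the multiples of $1/L$. This gives at most $2N_i+1+LM\le2(N_i+\kappa)$ intervals.

Let $J$ be one of them, with length $\ell\le1/L$. On $J$, the function $U$ is within $L\int_J|\bar U|$ of an affine function $G$ of slope $p$. The set $\{|G|\le z\}$ has length at most $2z/|p|$, so

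$$\int_J\min\{|G|,|p|/L\}\ge\int_0^{|p|\ell/2}\Big(\ell-\frac{2z}{|p|}\Big)dz=\frac{|p|\ell^2}4.$$

Combining this with (22), $L\ell\le1$ and $|p|\ge\sigma/n$ gives

$$\frac{\sigma\ell^2}{4n}\le\int_J\big(2|\bar U|+|p|\tilde\eta\big).$$

Sum over the intervals and apply Cauchy–Schwarz to their lengths:

$$\frac{\sigma M^2}{8n(N_i+\kappa)}\le\sum_{s\in I}\eta_s\big(2|(u_s)_i|+\tilde\eta_s|(g_{i_s})_i|\big).$$

Now take the Euclidean norm over $i$. The triangle inequality and (21) give

$$\frac{\sigma M^2}{8n}\Big(\sum_i(N_i+\kappa)^{-2}\Big)^{1/2}\le18\Lambda.$$

Substitute this into (19), using $M\ge\frac1{16\mu}$ and $\alpha^2\ge L/2$. Together with the case of small total mass, every iterate satisfies

$$y_t\ge c\min\bigg\{D,\ \frac{\sqrt L\,\sigma}{\mu^{3/2}n}\Big(\sum_i(N_i+\kappa)^{-2}\Big)^{1/2}\bigg\}.$$

Convex combinations preserve this bound, and $F(x)-F^*\ge\mu y^2/2$ completes the proof. ∎

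### B.6 Proof of Corollary 5

Let $m_i:=\mathbb EN_i+\kappa$ and $\omega_i:=m_i^{-2}/\sum_jm_j^{-2}$. The variable $\sum_i\omega_i(N_i+\kappa)/m_i$ has mean one, so it is at most $2$ with probability at least $1/2$. On that event, Jensen's inequality for $z\mapsto z^{-2}$ gives

$$\sum_i(N_i+\kappa)^{-2}\ge\frac14\sum_im_i^{-2}. \tag{23}$$

*Part (a).* Under independent sampling, $\mathbb EN_i\le\pi_iT$. Since $T\ge\kappa H$, we have $m_i\le2\pi_iT$.

In the Markov setting, take $n:=\lfloor H/\tau\rfloor\ge2$. In each round, let the chain redraw its state uniformly with probability $1/\tau$ and stay in place otherwise. This chain is reversible with uniform stationary law. It satisfies Assumption 2, because $(1-1/\tau)^\tau\le1/2$ and its hitting times are at most $n\tau\le H$. Moreover $\mathbb EN_i\le1+T/(n\tau)$, so $m_i\le3T/(n\tau)$. We also have $n\tau^2\ge\tau H/2$.

In both settings,

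$$\frac{\sigma^2}{n^2}\sum_im_i^{-2}\ge\frac{V_0}{18T^2}.$$

Since $1/L\le1/(16\mu)$, Theorem 4 and (23) prove (a).

*Part (b).* Apply (a) with $\mu:=(LV_0/(D^2T^2))^{1/3}$. The two conditions on $T$ are equivalent to $\kappa\ge16$ and $T\ge\kappa H$. Both terms in the minimum then equal $(LV_0D^4/T^2)^{1/3}$. ∎
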